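# Melting of random PEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every projected entangled pair state (PEPS) comes with a parent Hamiltonian. For a translation-invariant Gaussian tensor whose physical dimension $d$ is much larger than its bond dimension $D$, this Hamiltonian is known to have a large gap and a ground state with very short correlation length. We ask what happens when it is heated.

First, suppose that $d$ is large and exceeds, by a power of $D$, the value at which dimension counting makes the interaction non-trivial. We show that the pressure is then that of an explicit classical lattice gas, up to an error $d^{-c}$, at all temperatures. On the square lattice, as $D\to\infty$ in explicit ranges of $d$ and of the temperature, the thermal correlations become those of close-packed dimers, of the Ising model or, for plaquette interactions, of close-packed squares. For nearest-neighbour interactions with $d/D^4\to\lambda>1$, the limiting energy density is discontinuous exactly when $\lambda>18+12\sqrt2$.

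Second, in lattice dimension $\nu\ge2$ we prove a first-order transition at large finite $d$. This holds for nearest-neighbour interactions if $d\ge D^{2\nu+\delta}$. It also holds for $d\ge D^\alpha$ with any $\alpha>0$, far outside the injective regime, if the interactions act on large enough cubes of fixed side. All statements hold with high probability.

## 1. Introduction

### 1.1 Motivations

Tensor network states describe many-body quantum states with few parameters. They also provide models: each PEPS is a zero-energy state of a local parent Hamiltonian, built from the same tensor [PVCW]. Sampling the tensor at random is therefore a way of sampling a frustration-free quantum spin system.

Lancien and Pérez-García [LPG] studied this system at zero temperature, for one Gaussian tensor repeated at every site. On the square lattice with $d\ge D^{26+\epsilon}$, they proved that the nearest-neighbour parent Hamiltonian typically has gap at least $1-o(1)$. They also proved that the PEPS has correlation length $O(1/\log D)$. From this point of view a random PEPS is featureless.

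*Does it stay featureless when heated?* One might expect a smooth crossover from the PEPS to the maximally mixed state, with short-range correlations throughout. We show that in two or more dimensions this expectation is wrong, and that at large $d$ the thermodynamics can be computed.

### 1.2 The model

We work on $\mathbf Z^\nu$ and set $z=2\nu$. The tensor is a map $A:(\mathbf C^D)^{\otimes z}\to\mathbf C^d$ with independent complex Gaussian entries of mean $0$ and variance $1/d$. This is the model of [LPG], up to a normalization that does not affect the Hamiltonian. The *same* $A$ is placed at every site, and $A_x$ denotes its copy at $x$.

A *patch* $\Gamma=(V,S)$ is a finite subgraph of $\mathbf Z^\nu$. Unions of patches are unions of graphs, and a box is regarded as a patch containing all its bonds. Let $\omega_S$ be the isometry that puts $\omega=D^{-1/2}\sum_i|ii\rangle$ on each bond of $S$. Set
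$$Q_\Gamma=\Big(\bigotimes_{x\in V}A_x\Big)\omega_S:(\mathbf C^D)^{\otimes|\partial\Gamma|}\to(\mathbf C^d)^{\otimes V},$$
where $|\partial\Gamma|=z|V|-2|S|$ is the number of open legs. Let $\Pi_\Gamma$ be the projector onto the range of $Q_\Gamma$, extended by the identity on the other sites. If $\Gamma\subset\Gamma'$, then $\Pi_{\Gamma'}\le\Pi_\Gamma$.

The parent Hamiltonian on a box $\Lambda$ is
$$H_\Lambda=\sum_{I\in\mathcal T_\Lambda}(1-\Pi_I),$$
where $\mathcal T_\Lambda$ is the set of *tiles* in $\Lambda$. We consider the two usual choices.

| Model | Tiles | Tiles per site $r$ | Open legs per site of a tile $\sigma_0$ |
|---|---|---|---|
| Bond model | bonds | $\nu$ | $z-1$ |
| Cube model | cubes of side $k\ge2$ | $1$ | $z/k$ |

The bond model is the Hamiltonian of [LPG]. In both models, dimension counting forces $\Pi_I\ne1$ when $d>D^{\sigma_0}$. Injectivity of $A$ requires the stronger condition $d\ge D^z$.

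The pressure is $p(\beta)=\lim_\Lambda|\Lambda|^{-1}\log\operatorname{Tr}e^{-\beta H_\Lambda}$. A *thermal state* $\langle\cdot\rangle_\beta$ is a limit point of the Gibbs states on growing tori. Its energy density lies in $[0,r]$, between the one-sided derivatives of $-p$ at $\beta$. The thermodynamic limit is always taken first, at fixed $A$. For a finite set $T$ of tiles, $\Pi_T$ is the projector of their union.

Constants $c,C>0$ depend only on the fixed parameters of a statement, never on $d$, $D$ or $\beta$. *Typically* means: for $d\ge C$, with probability at least $1-e^{-d^c}$.

### 1.3 Main results and connections with previous works

For $\mathcal C\subset\mathcal T_\Lambda$ with union $\Gamma=(V,S)$, set
$$R(\mathcal C)=d^{|\Lambda\setminus V|}D^{|\partial\Gamma|},\qquad Z^{\rm cl}_\Lambda(\beta)=e^{-\beta|\mathcal T_\Lambda|}\sum_{\mathcal C\subset\mathcal T_\Lambda}(e^\beta-1)^{|\mathcal C|}R(\mathcal C).\tag{1}$$
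This is a deterministic classical gas of overlapping tiles. Let $p^{\rm cl}$ be its pressure. Our first result is proved in Sections 2 and 3.

**Theorem 1.1.** *In either model, let $\nu\ge1$, $\delta>0$ and $d\ge D^{\sigma_0+\delta}$. Then typically*
$$\sup_{\beta\ge0}|p(\beta)-p^{\rm cl}(\beta)|\le d^{-c}.$$

On the square lattice, the gas (1) contains several well-known models. The next result is proved in Section 4.

**Theorem 1.2.** *Let $\nu=2$ and $D\to\infty$. The following limits hold in probability, for any choice of thermal states and each fixed $T$ and $n$.*

*(i) **Dimers.** In the bond model, let $d=D^{\alpha+o(1)}$ and $e^\beta=D^{\zeta+o(1)}$, with $3<\alpha<4$ and $2(\alpha-3)<\zeta<2$. Then $\langle\Pi_T\rangle_\beta$ tends to the probability that the maximal-entropy dimer covering of $\mathbf Z^2$ contains $T$. In particular, the limiting covariance of the projectors on two collinear bonds at distance $n$ has modulus asymptotic to $(\pi n)^{-2}$.*

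*(ii) **Ising model.** In the bond model, let $d/D^4\to\lambda\in(1,\infty)$ and $e^\beta=1+uD^2$ with $u>0$ fixed. Consider the Ising model with coupling and field*
$$K=\tfrac14\log(1+u),\qquad h=\log(1+u)-\tfrac12\log(\lambda-1).$$
*If $h\neq0$ or $K\le K_c=\frac12\log(1+\sqrt2)$, then*
$$\langle\Pi_T\rangle_\beta\to\Big(\frac u{1+u}\Big)^{|T|}\mathbf P_{K,h}(\text{all endpoints of }T\text{ have spin }+).$$
*Set $\lambda_c=18+12\sqrt2$ and $y=\sqrt{\lambda-1}$. If $\lambda\le\lambda_c$, the limiting energy density is continuous in $u$. If $\lambda>\lambda_c$, it drops at $u=y-1$ by*
$$2\Big(1-\frac1y\Big)\Big(1-\frac{16y^2}{(y-1)^4}\Big)^{1/8}.$$
*At $\lambda=\lambda_c$ and $u=y-1$, the limiting covariance of two collinear bonds at distance $n\ge 2$ is at least $cn^{-1/4}$.*

*(iii) **Close-packed squares.** In the cube model with $k=2$, let $d=D^{\alpha+o(1)}$ and $e^\beta=D^{\zeta+o(1)}$, with $2<\alpha<8/3$ and $4(\alpha-2)<\zeta<8/3$. Then the covariance of $\Pi_I$ and $\Pi_{I+(n,n)}$ tends to $-1/16$ for every odd $n\ge3$.*

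In each of these regimes, thermal correlations obey no exponential bound that is uniform in $D$ and $\beta$. Theorem 1.2 concerns a limit, however, and an error $d^{-c}$ could round off a singularity. In Section 5 we prove a phase transition at finite $d$ and $D$.

**Theorem 1.3.** *Let $\nu\ge2$ and $\delta>0$. Consider one of the following:*

*(a) the bond model with $d\ge D^{z+\delta}$;*

*(b) the cube model with $k\ge4j-1$ and $d\ge D^{z/j+\delta}$, for some integer $j\ge1$.*

*Then typically there is a $\beta_*$, with $|\beta_*-r^{-1}\log d|\le d^{-c}$, at which $p$ is not differentiable. The energy density is at least $r-d^{-c}$ for all $\beta<\beta_*$, and at most $d^{-c}$ for all $\beta>\beta_*$.*

At a single temperature, the system thus passes from satisfying almost all of its constraints to violating almost all of them. Case (a) contains the whole regime in which [LPG] proves a gap for the PEPS parent Hamiltonian. Case (b) covers $d\ge D^\alpha$ for any $\alpha>0$, by taking $j>z/\alpha$. When $d<D^z$ the map $A$ is onto, so the transition does not depend on there being on-site states that the PEPS never uses.

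We know of no earlier study of the Gibbs states of random parent Hamiltonians. Work following [LPG] concerns the ground state. Examples are generic short-range parent Hamiltonians [SMP], contraction of strongly injective random PEPS [MZ+], and dissipative preparation of nearly isometric PEPS [BSCT]. A related use of lattice gases appears in [SMLM], where a hard-core gas at negative fugacity bounds ground-space dimensions. Ising models also arise from replica averages over independent tensors [HN+]. The one above has a different origin, and describes the Gibbs state of a single sample.

Several of our tools are borrowed. Bounding Gaussian matrices on the low-occupation sectors of Fock space is the method of [BK+]; see also [CC]. Entropy-driven first-order transitions go back to [KS], and quantum Pirogov–Sinai theory to [BKU, DFF]. We use Zahradník's truncation [Zah] and an analyticity estimate in the manner of Yarotsky [Yar].

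The observation that connects these tools is that the creation part of a Gaussian tensor is almost an isometry, *even when $d\ll D^z$*. On the relevant patches, the rest of the tensor is negligible. A non-injective random PEPS then behaves like an isometric one.

### 1.4 A few key results that we will use

**Theorem 1.4** ([CRSV, Theorem 3.2]). *Let $P_1,\dots,P_n$ be projectors on a finite-dimensional Hilbert space, with $\|[P_i,P_j]\|\le\epsilon\le1/(32n)$. Then there are commuting projectors $\tilde P_i$ with $\|P_i-\tilde P_i\|\le8n\epsilon$.*

We also use $|\operatorname{Tr}e^M|\le\operatorname{Tr}e^{(M+M^*)/2}$ [Bha, Theorem IX.3.1], and $|\log\operatorname{Tr}e^M-\log\operatorname{Tr}e^{M'}|\le\|M-M'\|$ for Hermitian $M,M'$.

In the next statement, a polymer $\gamma$ is a finite $\ell^\infty$-connected set of $|\gamma|$ lattice points, carrying one of at most $C^{|\gamma|}$ decorations. We write $\Xi(\Lambda)$ for the sum of $\prod W(\gamma)$ over families of polymers that are at distance greater than one from each other and from $\Lambda^c$.

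**Theorem 1.5** (Cluster expansion [KP], [FV, Chapters 5 and 7]). *Let $W$ be real and translation-invariant, with $|W(\gamma)|\le e^{-\tau|\gamma|}$ and $\tau$ large enough in terms of $\nu$ and $C$. Then $\Xi(\Lambda)>0$, and there is a number $g$ with $|g|\le e^{-\tau/2}$ such that*
$$\big|\log\Xi(\Lambda)-g|\Lambda|\big|\le|\partial\Lambda|,\qquad\Big|\frac{\partial\log\Xi(\Lambda)}{\partial W(\gamma)}\Big|\le e^{|\gamma|}.$$
*Moreover, $g$ is continuous under pointwise convergence of such weights.*

## 2. Typical near-commutation of the PEPS projectors

We use two classes of patches, each closed under unions:

- unions of bonds, for which we set $\sigma=z-1$;
- unions of boxes with all sides at least $j$, for which we set $\sigma=z/j$.

Fix one class and call its patches *admissible*.

**Fact 2.1.** *Let $(V,S)$ be admissible. For $F\subset V$, let $e(F)$ be the number of bonds of $S$ that meet $F$. Then $z|F|-2e(F)\le\sigma|F|$.*

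*Proof.* In a union of bonds, $e(F)\ge|F|/2$. In a union of boxes, fix a direction and split $V$ into maximal straight paths of $S$ in that direction. Each path has at least $j$ vertices, so any $f$ of its vertices meet at least $f(1-1/j)$ of its bonds. Hence $e(F)\ge\nu|F|(1-1/j)$. ∎

### 2.1 The creation part of the tensor

Take two independent families of bosonic annihilation operators $\xi_{iv},\xi'_{iv}$, with $i\le d$ and $v\le D^z$. The operators $\xi_{iv}^*+\xi'_{iv}$ and their adjoints all commute. Their vacuum moments are those of independent standard complex Gaussians. To compute expectations of polynomials, we may therefore substitute
$$A=a+b,\qquad a=\frac1{\sqrt d}\sum_{i,v}|i\rangle\langle v|\otimes\xi^*_{iv},\qquad b=\frac1{\sqrt d}\sum_{i,v}|i\rangle\langle v|\otimes\xi'_{iv}.$$

The copies $a_x,b_x$ at different sites share one Fock space, which accounts for translation invariance. For $x\ne y$, both $a_x$ and $b_x$ commute with $a_y$ and $b_y$. Write $a_V=\prod_{x\in V}a_x$, and similarly $b_V$.

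Let $\|\cdot\|_M$ be the operator norm on vectors with at most $M$ quanta. If $Y$ has degree at most $m$ in the creation and annihilation operators, then $\|Y^*\|_M\le\|Y\|_{M+m}$.

**Lemma 2.2.** *We have $\|a_x^*a_x-1\|_M\le M/d$. For $x\ne y$, we have $\|a_x^*a_y-a_ya_x^*\|=1/d$.*

*Proof.* The commutation relations give
$$a^*a=1+\frac1d\sum_{i,v,v'}|v\rangle\langle v'|\otimes\xi^*_{iv'}\xi_{iv}.$$
On a vector with $n$ quanta of the first family, the sum equals a sum of $n$ unitaries. Each exchanges the input of $a$ with the $v$-index of one quantum. This proves the first bound. Similarly,
$$a_x^*a_y-a_ya_x^*=\frac1d\sum_{i,v}|v\rangle\langle i|_x\otimes|i\rangle\langle v|_y,$$
which is $1/d$ times a unitary. ∎

**Lemma 2.3.** *Set $\kappa=(MD^\sigma/d)^{1/2}$ and assume $m\kappa\le1$ and $m\le M$. If $\Gamma=(V,S)$ is admissible and $|V|\le m$, then*
$$\|Q_\Gamma-a_V\omega_S\|_{M-m}\le Cm\kappa.$$

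*Proof.* Expand $Q_\Gamma=\sum_{F\subset V}a_{V\setminus F}\,b_F\,\omega_S$. Regard a vector with $n\le M$ quanta of the second family as a symmetric tensor. A product of $f$ annihilation operators contracts its first $f$ slots and multiplies by $(n!/(n-f)!)^{1/2}\le M^{f/2}$.

Up to a factor of at most $(M/d)^{|F|/2}$, the operator $b_F\omega_S$ is therefore a tensor product of identities and of the following maps.

- A bond of $S$ with both ends in $F$, or with none, contracts or creates the unit vector $\omega$. This has norm $1$.
- A bond of $S$ with one end in $F$ gives $D^{-1/2}$ times an identity.
- An open leg at a site of $F$ gives an unnormalized contraction, of norm $D^{1/2}$.

The number of maps of the third kind minus the number of the second kind is $z|F|-2e(F)$. By Fact 2.1, $\|b_F\omega_S\|_M\le\kappa^{|F|}$.

Lemma 2.2 gives $\|a\|_M^2\le1+\kappa^2$. So the terms with $F\neq\emptyset$ have total norm at most $(1+\kappa^2)^{m/2}\big((1+\kappa)^m-1\big)\le Cm\kappa$. ∎

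### 2.2 Conclusions

**Proposition 2.4.** *Let $d\ge D^{\sigma+\delta}$ and $t=d^{\delta/(20(\sigma+\delta))}$. Typically, any admissible $\Gamma,\Gamma'$ lying in a common cube of at most $t$ sites satisfy*
$$\|Q_\Gamma^*Q_\Gamma-1\|\le t^{-7},\qquad\|\Pi_\Gamma\Pi_{\Gamma'}-\Pi_{\Gamma\cup\Gamma'}\|\le t^{-7}.$$

*Proof.* Take $m=\lfloor t\rfloor$, $q=\lceil t^2\rceil$ and $M=12mq$. Since $D^\sigma/d\le t^{-20}$, we have $m\kappa\le5t^{-15/2}$. Write $\approx$ for equality up to $Cm\kappa$ in the norm $\|\cdot\|_{M-4m}$. The products below have degree at most $4m$, so each factor acts on at most $M$ quanta.

Using Lemma 2.2 at most $m^2+m$ times, we can replace $a_V^*a_{V'}$ by $a_{V'\setminus V}\,a^*_{V\setminus V'}$ in such a product. The cost is at most $Cm^2\kappa^2\le Cm\kappa$. Together with Lemma 2.3, this gives $Q_\Gamma^*Q_\Gamma\approx1$.

Now set $\Omega_S=\omega_S\omega_S^*$, so that $\Omega_S\Omega_{S'}=\Omega_{S\cup S'}$. Since $\Omega_S$ acts only on legs at sites of $V$,
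$$\begin{aligned}Q_\Gamma Q_\Gamma^*Q_{\Gamma'}Q_{\Gamma'}^*&\approx a_V\,\Omega_S\,a_{V'\setminus V}\,a^*_{V\setminus V'}\,\Omega_{S'}\,a_{V'}^*\\&=a_{V\cup V'}\,\Omega_{S\cup S'}\,a^*_{V\cup V'}\approx Q_{\Gamma\cup\Gamma'}Q^*_{\Gamma\cup\Gamma'}.\end{aligned}$$

Let $Y$ be either $Q_\Gamma^*Q_\Gamma-1$ or the difference between the two ends of this chain. It is a random matrix of size at most $d^{Cm}$. In the vacuum expectation of $(Y^*Y)^q$, at most $8mq\le M-4m$ quanta appear. Hence
$$\mathbf E\|Y\|^{2q}\le\mathbf E\operatorname{Tr}(Y^*Y)^q\le d^{Cm}(Cm\kappa)^{2q}.$$

By Markov's inequality, $\|Y\|\le eCm\kappa$ except with probability $d^{Cm}e^{-2q}$. Up to translation there are at most $C^m$ pairs $\Gamma,\Gamma'$. The total failure probability is thus at most $e^{-t^2}$ for large $d$.

Finally, $\|Q_\Gamma Q_\Gamma^*-\Pi_\Gamma\|=\|Q_\Gamma^*Q_\Gamma-1\|$ whenever the latter is less than $1$. All errors are at most $Ct^{-15/2}\le t^{-7}$. ∎

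The rest of the paper is deterministic, on the event of Proposition 2.4.

## 3. Consequence: Typical pressure of the parent Hamiltonian

We add a source term, which will give access to correlations. Fix a finite non-empty set $T$ of tiles and $|s|\le1$, and put
$$Z_\Lambda(\beta,s)=\operatorname{Tr}\exp\Big(-\beta H_\Lambda+s\sum_{x:\,T+x\subset\mathcal T_\Lambda}\Pi_{T+x}\Big).$$
Let $n_T(\mathcal C)$ be the number of translates of $T$ contained in $\mathcal C$. Define $Z^{\rm cl}_\Lambda(\beta,s)$ by inserting $e^{sn_T(\mathcal C)}$ in (1). The corresponding pressures are $p(\beta,s)$ and $p^{\rm cl}(\beta,s)$.

**Lemma 3.1.** *Both pressures exist. Each differs from its value on a cube of side $L$ by at most $C(\beta+\log d)/L$.*

*Proof.* Cut a large box $\Lambda$ into cubes of side $L$. At most $C|\Lambda|/L$ tiles and translates of $T$ straddle the cuts. In the quantum model, removing each such term changes $\log Z$ by at most $\beta+1$.

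In the classical model, adding one tile multiplies $R(\mathcal C)e^{sn_T(\mathcal C)}$ by a factor between $d^{-C}$ and $d^C$. Forbidding one tile therefore changes the sum by a factor of at most $1+e^\beta d^C$. Dropping one translate of $T$ changes it by a factor of at most $e$.

After these removals, both partition functions factorize over the cubes. This gives the existence of the limits and the error bound. ∎

**Proposition 3.2.** *Let $d\ge D^{\sigma_0+\delta}$. Typically, for all $\beta\ge0$ and $|s|\le1$,*
$$|p(\beta,s)-p^{\rm cl}(\beta,s)|\le(1+\beta)d^{-c}+C|s|e^{-\beta}.$$

*Proof.* Unions of tiles are admissible with $\sigma=\sigma_0$. Let $\Lambda$ be a cube of side $\lfloor t^{1/\nu}\rfloor$. It contains at most $\nu t$ tiles, and their projectors have commutators of norm at most $2t^{-7}$. Theorem 1.4 gives commuting projectors $\tilde\Pi_I$ with $\|\tilde\Pi_I-\Pi_I\|\le Ct^{-6}$.

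Set $\tilde\Pi_{\mathcal C}=\prod_{I\in\mathcal C}\tilde\Pi_I$. Applying Proposition 2.4 one tile at a time gives $\|\tilde\Pi_{\mathcal C}-\Pi_{\mathcal C}\|\le Ct^{-5}<1$. These two projectors therefore have the same rank. Since the maps $Q_\Gamma$ are injective, we obtain the exact identity
$$\operatorname{Tr}\tilde\Pi_{\mathcal C}=R(\mathcal C).$$

Let $\tilde Z_\Lambda$ be $Z_\Lambda$ with every $\Pi$ replaced by $\tilde\Pi$. Then $|\log\tilde Z_\Lambda-\log Z_\Lambda|\le C(1+\beta)t^{-4}$.

Let $m(\mathcal C')$ be the dimension of the joint eigenspace on which $\tilde\Pi_I=1$ exactly for $I\in\mathcal C'$. Then $R(\mathcal C)=\sum_{\mathcal C'\supset\mathcal C}m(\mathcal C')$, and so
$$\tilde Z_\Lambda=\sum_{\mathcal C'}m(\mathcal C')\,e^{-\beta|\mathcal T_\Lambda\setminus\mathcal C'|}\,e^{sn_T(\mathcal C')},\qquad Z^{\rm cl}_\Lambda=\sum_{\mathcal C'}m(\mathcal C')\,e^{-\beta|\mathcal T_\Lambda\setminus\mathcal C'|}\,\mathbf E\,e^{sn_T(\mathcal C)}.$$
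In the last expectation, $\mathcal C$ is obtained from $\mathcal C'$ by deleting each tile independently with probability $e^{-\beta}$.

One deletion changes $n_T$ by at most $|T|$. Hence the two sums differ by a factor of at most $\exp(C|s|e^{-\beta}|\Lambda|)$. Lemma 3.1 completes the proof. ∎

**Proof of Theorem 1.1.** Proposition 3.2 with $s=0$ covers $\beta\le\beta_1=C_1\log d$, for any fixed $C_1$.

For larger $\beta$, use $R(\mathcal C)\le R(\mathcal T_\Lambda)\,d^{C|\mathcal T_\Lambda\setminus\mathcal C|}$ and $\log R(\mathcal T_\Lambda)=o(|\Lambda|)$. These give
$$r\log(1-e^{-\beta})\le p^{\rm cl}(\beta)\le r\log(1+e^{-\beta}d^C).$$
So $|p^{\rm cl}(\beta)|\le1/d$ for $\beta\ge\beta_1$, if $C_1$ is large.

The function $p$ is non-increasing. It is non-negative because $H_\Lambda$ annihilates the range of $Q_\Lambda$, which is almost surely non-zero. Hence $0\le p(\beta)\le p(\beta_1)\le d^{-c}$ for $\beta\ge\beta_1$. ∎

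## 4. Consequence: Typical thermal correlations on the square lattice

### 4.1 Preliminary facts

Let $\nu=2$. In the two models of Theorem 1.2, the weight $(e^\beta-1)^{|\mathcal C|}R(\mathcal C)$ is a product $\prod_xw_x(\mathcal C)$ of local weights. An uncovered site has weight $d$.

- In the bond model, a site lying in $i\ge1$ bonds of $\mathcal C$ has weight $D^4u^{i/2}$, where $u=(e^\beta-1)/D^2$.
- For $k=2$, a site lying in $i\ge1$ squares and having $l$ open legs has weight $(e^\beta-1)^{i/4}D^l$. The possible pairs $(i,l)$ are $(1,2)$, $(2,1)$, $(2,0)$, $(3,0)$ and $(4,0)$.

Let $\bar w=w_0/\max w_0$ be the normalized weight at the origin. Below, $\mu$ ranges over the translation-invariant laws of a set $\mathcal C$ of tiles, and $\mathrm{Ent}(\mu)$ is the entropy per site.

**Lemma 4.1.** *Let $D\to\infty$ with $d\ge D^{\sigma_0+\delta}$, $\beta\to\infty$ and $\beta=O(\log d)$. Suppose that $\bar w\to w_\infty$, and that*
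$$\mathcal F(\mu)=\mathrm{Ent}(\mu)+\mu(\log w_\infty)$$
*is not identically $-\infty$. Then the distance from $\langle\Pi_T\rangle_\beta$ to the set $\{\mu(T\subset\mathcal C):\mu\text{ maximizes }\mathcal F\}$ tends to $0$ in probability.*

*Proof.* By the variational principle [FV, Chapter 6],
$$p^{\rm cl}(\beta,s)+r\beta-\log\max w_0=\max_\mu\big[\mathrm{Ent}(\mu)+\mu(\log\bar w)+s\mu(T\subset\mathcal C)\big].$$

The right side converges to $\psi(s)=\max_\mu[\mathcal F(\mu)+s\mu(T\subset\mathcal C)]$. For the lower bound, insert a fixed $\mu$. For the upper bound, take a weak limit of maximizers. Then use upper semicontinuity of the entropy, and the bound $\log\bar w\le\max(\log w_\infty,-L)+o(1)$, valid for each $L$.

Convexity of the torus pressure in $s$ gives $p(\beta,s)-p(\beta,0)\ge s\langle\Pi_T\rangle_\beta$. By Proposition 3.2, every limit point of $\langle\Pi_T\rangle_\beta$ is therefore a subgradient of $\psi$ at $0$. Since $\mathcal F$ is affine and upper semicontinuous on a compact convex set, these subgradients are exactly the numbers in the statement. ∎

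### 4.2 Proof of Theorem 1.2

**(i)** The weights are $D^{\alpha+o(1)}$ for $i=0$, and $D^{4+i(\zeta-2)/2+o(1)}$ for $i\ge1$. In the stated range, the exponent is strictly largest at $i=1$. So $w_\infty$ is the indicator of $i=1$, and the maximizers of $\mathcal F$ are the measures of maximal entropy on dimer coverings. There is exactly one such measure [BP, She]. Under it, the covariance of two collinear dimers at distance $n$ has modulus asymptotic to $(\pi n)^{-2}$ [FS, Ken].

**(ii)** The maximizers of $\mathcal F$ are the invariant Gibbs measures for the weight $u^{|\mathcal C|}\lambda^{\#\{\text{uncovered sites}\}}$. We add spins in the manner of Edwards and Sokal [ES]. Give each uncovered site the spin $-$ independently with probability $(\lambda-1)/\lambda$, and give all other sites the spin $+$. The joint law is Gibbs for the weight
$$u^{|\mathcal C|}(\lambda-1)^{\#\{-\text{ sites}\}}\,\mathbf 1[\text{every bond of }\mathcal C\text{ joins two }+\text{ sites}].$$

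Given the spins, each $++$ bond belongs to $\mathcal C$ independently with probability $u/(1+u)$. The spins $\eta_x$ are Gibbs for the weight $(\lambda-1)^{\#\{-\text{ sites}\}}(1+u)^{\#\{++\text{ bonds}\}}$. The identity
$$\mathbf 1[\eta_x=\eta_{x'}=+]=\tfrac14(1+\eta_x+\eta_{x'}+\eta_x\eta_{x'})\tag2$$
shows that this is the Ising model with the stated $K$ and $h$. Its Gibbs measure is unique if $h\ne0$ or $K\le K_c$, and it depends continuously on the parameters there. This proves the formula for $\langle\Pi_T\rangle_\beta$.

The field vanishes exactly when $1+u=y$, and then $e^{4K}=y$. The condition $K>K_c$ becomes $\lambda-1>(1+\sqrt2)^4$, that is, $\lambda>\lambda_c$.

The limiting energy density is $2-\frac{2u}{1+u}\mathbf P_{K,h}(\eta_x=\eta_{x'}=+)$, for neighbours $x,x'$. By (2), this probability jumps across $h=0$ by the spontaneous magnetization, which equals $(1-\sinh^{-4}2K)^{1/8}$ [MW]. Substituting $\sinh^22K=(y-1)^2/(4y)$ gives the stated drop.

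At the critical point, (2) and the second Griffiths inequality bound the covariance of two collinear bonds from below by $c\,\mathbf E[\eta_0\eta_{(n,0)}]$. This is of order $n^{-1/4}$ [MW].

**(iii)** The exponent of $D$ is $\alpha$ for an uncovered site, $\zeta/4+2$ for $(i,l)=(1,2)$, and $\zeta/2+1$ for $(2,1)$. In the other cases it is at most $\zeta$. In the stated range, $\zeta/4+2$ is strictly the largest. So every maximizer $\mu$ is carried by tilings of $\mathbf Z^2$ by $2\times2$ squares, and $\mu(I\in\mathcal C)=1/4$.

In such a tiling, the squares meeting a given row have abscissas of the same parity. Likewise, those meeting a given column have ordinates of the same parity. If two columns have different parities, then any two consecutive rows meet a common square, so all rows have the same parity.

Hence $I$ and $I+(n,n)$ never occur together for odd $n$. By Lemma 4.1, $\langle\Pi_I\rangle_\beta\to1/4$ and $\langle\Pi_I\Pi_{I+(n,n)}\rangle_\beta\to0$. ∎

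## 5. Typical first-order transition at finite physical and bond dimensions

We assume the hypotheses of Theorem 1.3, with $j=1$ in case (a). We apply Proposition 2.4 to unions of boxes with sides at least $j$, and write $\epsilon=t^{-7}$.

### 5.1 Approximating the Hamiltonian

Partition $\mathbf Z^\nu$ into *blocks*, which are cubes of side $j$. Set
$$d'=d^{j^\nu},\qquad D'=D^{j^{\nu-1}},\qquad E=rj^\nu,\qquad\beta_0=E^{-1}\log(d'-D'^z).$$
Then $D'^z/d'\le d^{-c}$ and $\beta_0=r^{-1}\log d+O(d^{-c})$.

For a block $B$, let $U_B$ be the isometry in the polar decomposition of $Q_B$, so that $\|U_B-Q_B\|\le\epsilon$. Its domain has one factor $\mathbf C^{D'}$ for each face of $B$. Put $P_B=U_BU_B^*=\Pi_B$.

If $B$ and $B'$ share a face, let $BB'$ be the box that they form. Let $P_{BB'}$ project onto the image under $U_B\otimes U_{B'}$ of the vectors that carry $\omega$ on every bond through this face. Then $\|P_{BB'}-\Pi_{BB'}\|\le C\epsilon$.

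We call the projectors $P_B$ and $P_{BB'}$ *markers*. They commute exactly, and $P_{BB'}\le P_BP_{B'}$. Let $N_B=\sum_{B'}(1-P_{BB'})$ be the number of broken faces of $B$. In a joint eigenspace of the markers, a block $B$ is:

- *perfect* if $N_B=0$;
- *vacant* if $P_B=0$, in which case $N_B=z$;
- *defective* otherwise.

A perfect block has no vacant neighbour.

**Lemma 5.1.** *The interaction can be regrouped, periodically in $B$, as $\sum_B(H_B+\phi_B)$. The operators $H_B$ and $\phi_B$ are Hermitian and supported in a cube of blocks $\hat B$ of bounded size centred at $B$. Moreover:*

1. *$\|\phi_B\|\le C\epsilon$;*
2. *$H_B$ commutes with all markers, and $EN_B/z\le H_B\le E$;*
3. *$H_B=0$ on the subspace where all blocks of $\hat B$ are perfect.*

In particular, $H_B=E$ when $B$ is vacant.

*Proof.* In case (a), give half of each bond term to each endpoint and take $H_B=N_B/2$.

In case (b), assign the tile with lowest corner $x$ to the block that contains $x+(2j-1)(1,\dots,1)$. Each block $B$ receives $E=j^\nu$ tiles. Since $k\ge4j-1$, each of them contains $B$ and its neighbours. Let $h_B$ be the sum of the terms $1-\Pi_I$ over these tiles.

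Let $G_B$ project onto the subspace where $B$ is perfect. Let $G'_B\le G_B$ project onto the subspace where all blocks meeting these tiles are perfect.

For each of these tiles $I$ and each neighbour $B'$, we have $\Pi_I\le\Pi_{BB'}$. Hence $\|\Pi_I(1-G_B)\|\le C\epsilon$. By Proposition 2.4, $G'_B$ is within $C\epsilon$ of $\Pi_\Gamma$ for a patch $\Gamma\supset I$. Hence $\|(1-\Pi_I)G'_B\|\le C\epsilon$.

The same proposition gives $\|[h_B,P]\|\le C\epsilon$ for every marker $P$. Apply the map $O\mapsto POP+(1-P)O(1-P)$ to $h_B$, for each of the boundedly many markers that meet its support. The result $\tilde h_B$ commutes with all markers, lies between $0$ and $E$, and is within $C\epsilon$ of $h_B$. Now set
$$H_B=E(1-G_B)+(G_B-G'_B)\tilde h_B,\qquad\phi_B=h_B-H_B.$$
The three properties follow from the preceding estimates. ∎

### 5.2 Contours

Group the blocks into cubic *cells* of fixed side, larger than the side of $\hat B$. Let $v$ be the number of sites in a cell. Volumes are now counted in cells, and two cells are adjacent if they touch, even at a corner.

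Let $X$ be a finite set of blocks, at which the terms $\phi_B$ will be switched on. Call a block *touched* if it lies in, or touches, some $\hat B$ with $B\in X$. The markers involving an untouched block commute with every $H_B$ and with every $\phi_B$, $B\in X$. A *configuration* consists of $X$ and a joint eigenvalue of these markers. A block is *faulty* if it is touched, or if it is untouched and defective.

A cell is *correct* if neither it nor any adjacent cell contains a faulty block. The blocks in these cells are then either all perfect (type $+$) or all vacant (type $-$). A *contour* $\gamma$ is a connected component of incorrect cells, together with the configuration on it.

Since $\nu\ge2$, the type is constant along the boundary of each component of the complement of $\gamma$ [FV, Section 7.2]. The type of $\gamma$ is that of the unbounded component. We write $\mathrm{int}\,\gamma$ for the union of the bounded components of the opposite type.

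Let $\Lambda$ be a finite union of cells with connected complement. Define $Z^\pm(\Lambda)$ as the trace of
$$\exp\Big(-\beta\sum_{B\subset\Lambda}H_B-\beta{\sum_B}'\phi_B\Big)$$
over the subspace where the two outer layers of cells have type $\pm$. The primed sum runs over the blocks $B\subset\Lambda$ whose membership in $X$ would touch no block of these layers. The exterior is regarded as having the same type, and its degrees of freedom are not counted.

Thus $Z^\pm(\Lambda)=\operatorname{Tr}e^{-\beta M}$, where $M$ is Hermitian, independent of $\beta$, and of norm at most $C|\Lambda|$. For real $\beta$, the function $\log Z^\pm(\Lambda)$ is therefore well defined and convex, and
$$|\partial_\beta\log Z^\pm(\Lambda)|\le C|\Lambda|,\qquad\frac{\log Z^\pm(\Lambda)}{v|\Lambda|}\to p(\beta)\ \text{ along growing cubes}.\tag3$$
The limit holds because, at fixed $d$, the boundary terms and the dimension of the boundary layers contribute only $O(|\partial\Lambda|)$ to the logarithm.

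We expand $Z^\pm(\Lambda)$ by inclusion–exclusion over the set $X$ of terms $\phi_B$ that are present. For each $X$, we then split the trace according to the configuration.

An unbroken face contributes a one-dimensional factor. So the subspace of a configuration is the tensor product of one space $\mathcal H_\gamma$ for each contour, and one space of dimension $d'-D'^z$ for each vacant block outside the contours.

By Lemma 5.1, $H_B$ is the constant $0$ or $E$ unless $\hat B$ contains a faulty block. In that case $\hat B$ lies inside one contour. The same is true of the support of each $\phi_B$ with $B\in X$.

The contribution of a configuration therefore factorizes. A correct cell of type $\pm$ has weight
$$\theta_+=1,\qquad\theta_-=e^{-rv(\beta-\beta_0)}.$$
A contour, whose part of $X$ we denote by $X_\gamma$, has weight
$$\rho(\gamma)=\sum_{X'\subset X_\gamma}(-1)^{|X_\gamma\setminus X'|}\operatorname{Tr}_{\mathcal H_\gamma}\exp\Big(-\beta\sum_{B\subset\gamma}H_B-\beta\sum_{B\in X'}\phi_B\Big).$$

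**Lemma 5.2.** *For complex $\beta$ with $|\beta-\beta_0|\le2$, we have $|\rho(\gamma)|\le d^{-c|\gamma|}$.*

*Proof.* Let $f(w)$ be the trace above, with $\sum_{B\in X_\gamma}w_B\phi_B$ in place of the last sum. This is an entire function of $w$. The weight $\rho(\gamma)$ is the integral over $[0,1]^{X_\gamma}$ of its mixed derivative $\big(\prod_B\partial_{w_B}\big)f$.

On the polydisc $|w_B|\le(C|\beta|\epsilon)^{-1}$, the trace inequalities of Section 1.4 give
$$|f(w)|\le e^{|X_\gamma|}\Theta,\qquad\Theta=\operatorname{Tr}_{\mathcal H_\gamma}\exp\Big(-\operatorname{Re}\beta\sum_{B\subset\gamma}H_B\Big).$$
Cauchy's estimate then yields $|\rho(\gamma)|\le(C|\beta|\epsilon)^{|X_\gamma|}\Theta\le d^{-c|X_\gamma|}\Theta$.

To bound $\Theta$, fix all the remaining markers. This can be done in at most $C^{|\gamma|}$ ways. The joint eigenspace has dimension at most a product over blocks, with factor $d'$ for a vacant block and $D'^{N_B}$ for any other block. On this eigenspace, Lemma 5.1 gives
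$$\exp\Big(-\operatorname{Re}\beta\sum_BH_B\Big)\le\prod_BC\,d'^{-N_B/z}.$$
So a vacant or perfect block contributes at most $C$. A defective block contributes at most $C(D'^z/d')^{1/z}\le d^{-c}$.

If $\gamma$ has $n_\gamma$ untouched defective blocks, we obtain $|\rho(\gamma)|\le C^{|\gamma|}d^{-c(|X_\gamma|+n_\gamma)}$. Every cell of $\gamma$ is within one cell of a faulty block, and each element of $X_\gamma$ touches boundedly many blocks. Hence $|X_\gamma|+n_\gamma\ge c|\gamma|$, and the claim follows for large $d$. ∎

### 5.3 Conclusions

**Proof of Theorem 1.3.** Sum over the external contours, multiply and divide by the partition functions of their interiors, and iterate [FV, Section 7.3]. This gives $Z^\pm(\Lambda)=\theta_\pm^{|\Lambda|}\,\Xi^\pm(\Lambda)$. Here $\Xi^\pm$ is the polymer partition function of the contours of type $\pm$, with weights
$$W(\gamma)=\theta_\pm^{-|\gamma|}\rho(\gamma)\,\frac{Z^\mp(\mathrm{int}\,\gamma)}{Z^\pm(\mathrm{int}\,\gamma)}.\tag4$$
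By Lemma 5.2 and Cauchy's estimate in $\beta$, there is a $\tau=c\log d$ such that, for real $\beta$ with $|\beta-\beta_0|\le1$,
$$\big|\theta_\pm^{-|\gamma|}\rho(\gamma)\big|\le e^{-2\tau|\gamma|},\qquad\big|\partial_\beta\big(\theta_\pm^{-|\gamma|}\rho(\gamma)\big)\big|\le e^{-2\tau|\gamma|}.\tag5$$

*Step 1: locating the transition.* Let $\hat W(\gamma)$ be the point of $[-e^{-\tau|\gamma|},e^{-\tau|\gamma|}]$ closest to $W(\gamma)$. These truncated weights are continuous in $\beta$. Theorem 1.5 associates with them continuous functions $g_\pm(\beta)$, bounded by $e^{-\tau/2}$. The function
$$(\log\theta_++g_+)-(\log\theta_-+g_-)=rv(\beta-\beta_0)+g_+-g_-$$
therefore vanishes at some $\beta_*$ with $|\beta_*-\beta_0|\le Ce^{-\tau/2}$.

*Step 2: at $\beta_*$ no weight is truncated.* We use induction on the volume enclosed by $\gamma$. Contours inside $\mathrm{int}\,\gamma$ enclose a smaller volume, so they are not truncated. Theorem 1.5 then applies to both partition functions in (4).

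Their volume terms cancel, by the choice of $\beta_*$. Their ratio is thus at most $e^{2|\partial\,\mathrm{int}\,\gamma|}\le e^{C|\gamma|}$. By (5), $|W(\gamma)|\le e^{-\tau|\gamma|}$, which completes the induction.

*Step 3: the two energy densities.* Differentiate (4) at $\beta_*$. Using (3), (5), the bound on the ratio from Step 2, and $|\mathrm{int}\,\gamma|\le|\gamma|^\nu$, we get
$$|\partial_\beta W(\gamma)|\le e^{-2\tau|\gamma|}e^{C|\gamma|}(1+C|\gamma|^\nu)\le e^{-\tau|\gamma|}.$$
The identity $Z^\pm=\theta_\pm^{|\Lambda|}\Xi^\pm$ holds for all real $\beta$, so we may differentiate it. At most $C^n$ contours of size $n$ contain a given cell. Theorem 1.5 therefore gives, at $\beta_*$,
$$\frac{\partial_\beta\log Z^+(\Lambda)}{v|\Lambda|}=O(e^{-\tau/2}),\qquad\frac{\partial_\beta\log Z^-(\Lambda)}{v|\Lambda|}=-r+O(e^{-\tau/2}).$$

By convexity and (3), the limit points of both quantities are subgradients of $p$ at $\beta_*$. Hence $p'(\beta_*^-)\le-r+d^{-c}$ and $p'(\beta_*^+)\ge-d^{-c}$. The bounds for all other $\beta$ follow from the convexity of $p$. ∎

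## 6. Final comments

In one dimension the pressure of a finite-range Hamiltonian is analytic [Ara], so Theorem 1.3 has no analogue for matrix product states. Theorem 1.1 still applies. For the bond model with $d\ge D^{1+\delta}$, a $2\times2$ transfer matrix shows that typically, with $x=e^\beta-1$,
$$p(\beta)=-\beta+\log\frac{x+d+\sqrt{(x-d)^2+4xD^2}}2+O(d^{-c}).$$

Three questions remain open.

- Theorem 1.2(ii) suggests that the bond model on $\mathbf Z^2$ has a first-order transition at finite $D$ whenever $d/D^4\ge\lambda_c+\delta$ and $D$ is large. We have proved this only for $d\ge D^{4+\delta}$.
- Theorem 1.2 takes $D\to\infty$ at fixed distance. It does not say how far the power laws in (i) and (ii), or the order in (iii), extend at finite $D$.
- All our estimates require $d$ to be at least a power of $D$. We do not know whether a random PEPS with bounded physical dimension melts.
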